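# Inverse Extended Kalman Filter: Inherited Stability, Efficiency, and Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counter-adversarial systems, the inverse extended Kalman filter (I-EKF) lets a defender estimate what an adversary's EKF believes about it. Existing stability theorems assume bounds on the inverse filter's covariance, invertible dynamics, and either a rank condition or bounds on unknown matrices. They also identify the gain recomputed by the defender with the adversary's true gain. We remove these requirements. For smooth models and small noise, a bound on the forward covariance implies stability of the I-EKF as implemented. For Gaussian noise of amplitude $\sigma$, we then show that its mean-squared error is within $O(\sigma^4)$ of the minimum over all estimators and that its reported covariance is accurate to $O(\sigma^3)$. This holds after a transient, outside an exponentially unlikely event, for $\exp(\kappa/\sigma^2)$ steps. A scalar example shows that this horizon is optimal up to $\kappa$. With a restart rule, the guarantees hold for all time and without an exceptional event, provided the forward error has fourth moment $O(\sigma^4)$.

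**Index Terms.** Counter-adversarial systems, extended Kalman filter, inverse filtering, minimum mean-squared error, stochastic stability.

## I. Introduction

A target tracked by a cognitive radar can protect itself better if it knows what the radar believes. In inverse filtering, an *adversary* runs a forward filter on the state of a *defender*. The defender knows its own state, observes the adversary's actions in noise, and estimates the forward filter's output. The inverse Kalman filter of Krishnamurthy and Rangaswamy [6] solves the linear Gaussian problem. Singh, Chattopadhyay and Mishra [1] introduced the I-EKF for non-linear models.

The main guarantee of [1] is that a stable forward EKF has a stable inverse, under additional conditions. For the one-step formulation, [1, Theorem 5] requires an invertible transition Jacobian, a measurement Jacobian of full column rank, and two-sided bounds on the inverse filter's covariance. It also assumes that the error stays in a small ball. For the two-step formulation, [1, Theorem 3] retains the invertibility and covariance assumptions and imposes bounds on unknown matrices that represent the linearization errors. Both proofs put the adversary's true gain in the defender's recursion, although the algorithm has to recompute that gain from its own estimates. The later analyses in [2], [3] and the dissertation [5] follow the same two approaches. Convergence to the optimal inverse filter is known for a particle method [4], but we know of no such result for the I-EKF.

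More is known about the forward EKF. Local stability is treated in [7], [8], and time-uniform bounds for linear measurements in [12], [13]. Picard [10] studied small-noise efficiency in continuous time; see also [11], and [14] for nearly affine models. These results do not cover the I-EKF. Its hidden Markov state includes the adversary's covariance, its process noise is degenerate, and it is not the EKF of that augmented state. Our contributions are as follows.

**1) Inherited stability.** Theorem 1 proves stability of both formulations with recomputed gains. It assumes no rank condition, no invertibility, no observability of the actions, and no bound on the inverse filter's covariance or subsequent error.

**2) Efficiency and consistency.** Theorem 2 strengthens boundedness to optimality up to an $O(\sigma^4)$ term, over an exponentially long horizon.

**3) Unlimited horizon.** Theorem 3 gives the same accuracy for all time if the defender restarts at its own state when a simple test fails. The order $\sigma^4$ is sharp. Corollary 1 allows the adversary to run a sigma-point filter instead of the assumed EKF.

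**4) Lifetime.** Theorem 4 shows that, without restarts, the I-EKF can diverge at every positive noise level, even when the forward filter is a stable linear Kalman filter.

Section II gives the model and Section III the filters. Section IV states the guarantees, Section V shows their sharpness, and Section VI concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random vector or matrix. The positive semidefinite order is $\preceq$ and the Jacobian of $f$ is $\nabla f$. For $\theta\in\{0,1\}$, both $f^\theta$ and $F^\theta$ mean the identity if $\theta=0$. Constants $C<\infty$ and $\lambda\in[1/2,1)$ may increase from line to line. They depend only on the dimensions and on the parameters $b,s,\rho$ below, never on time or on $\sigma$.

## II. Inverse Cognition Model

The defender's state $x_k$, the adversary's measurement $y_k$, and the defender's measurement $a_k$ satisfy

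$$
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_{k+\theta})+v_k,\qquad a_k=g(\hat x_{k+\theta})+\epsilon_k. \tag{1}
$$

Here $\hat x_k$ is the adversary's estimate. Measurements are indexed by the step that uses them, so that $\theta=0$ gives the one-step formulation of [1] and $\theta=1$ gives the two-step formulation. The defender's estimate of $\hat x_k$ is $z_k$. The forward and inverse errors are

$$
e_k=\hat x_k-x_k,\qquad \bar e_k=\hat x_k-z_k .
$$

The filters use deterministic covariance weights $Q_k,R_k,\bar R_k$ for $w_k,v_k,\epsilon_k$, respectively. Their initial covariances are also deterministic.

## III. I-EKF with Recomputed Gains

Given $F,H$, matrices $Q,S\succeq0$, and $R\succ0$, define

$$
J(K,S)=(F-KHF^\theta)S(F-KHF^\theta)^T+(I-\theta KH)Q(I-\theta KH)^T+KRK^T. \tag{2}
$$

Completing the square shows that $J(\cdot,S)$ is minimized in the order $\preceq$ by

$$
K=\big(FS(F^\theta)^T+\theta Q\big)H^T\Big(H\big(F^\theta S(F^\theta)^T+\theta Q\big)H^T+R\Big)^{-1}. \tag{3}
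$$

For this gain, set $A=F-KHF^\theta$ and $S^+=J(K,S)$. We denote this Kalman step by $(K,A,S^+)=\mathrm{Kal}(F,H,Q,R;S)$.

### A. Forward filter

With $F_k=\nabla f(\hat x_k)$ and $H_k=\nabla h(f^\theta(\hat x_k))$, the adversary computes

$$
\begin{aligned}
(K_k,A_k,\Sigma_{k+1})&=\mathrm{Kal}(F_k,H_k,Q_k,R_k;\Sigma_k),\\
\hat x_{k+1}&=f(\hat x_k)+K_k\big(y_k-h(f^\theta(\hat x_k))\big).
\end{aligned}\tag{4}
$$

### B. Inverse filter

Stars mark the defender's matrices. With $F_k^*=\nabla f(z_k)$ and $H_k^*=\nabla h(f^\theta(z_k))$, the I-EKF of [1, Section III-C] is

$$
\begin{aligned}
(K_k^*,A_k^*,\Sigma_{k+1}^*)&=\mathrm{Kal}(F_k^*,H_k^*,Q_k,R_k;\Sigma_k^*),\\
p_k&=f(z_k)+K_k^*\big(h(x_{k+\theta})-h(f^\theta(z_k))\big),\\
u_k&=(1-\theta)z_k+\theta p_k,\qquad G_k^*=\nabla g(u_k),\\
(L_k^*,M_k^*,P_{k+1}^*)&=\mathrm{Kal}(A_k^*,G_k^*,K_k^*R_kK_k^{*T},\bar R_k;P_k^*),\\
z_{k+1}&=p_k+L_k^*\big(a_k-g(u_k)\big).
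\end{aligned}\tag{5}
$$

The matrix $\Sigma_k^*$ is the defender's reconstruction of $\Sigma_k$, and $P_k^*$ is its own error covariance estimate. We allow $\Sigma_0^*\ne\Sigma_0$.

### C. I-EKF-with-restart

Fix thresholds $s$ and $\rho$. If $|z_0-x_0|>\rho$, replace $z_0$ by $x_0$. At each step, compute (5). If $\|\Sigma_{k+1}^*\|>s$ or $|z_{k+1}-x_{k+1}|>\rho$, replace the result by

$$
z_{k+1}=x_{k+1},\qquad \Sigma_{k+1}^*=Q_k,\qquad P_{k+1}^*=0. \tag{6}
$$

Confining an EKF to a safe region is an old device; see the projection in [17]. Here the defender can centre that region at the true state.

## IV. Performance Analyses

We assume the following for some $b\ge1$.

- **A1.** The Jacobians of $f,h,g$ are bounded by $b$ and are $b$-Lipschitz.
- **A2.** The matrices $Q_k,R_k,\bar R_k,\Sigma_0,\Sigma_0^*$ lie between $b^{-1}I$ and $bI$, and $0\preceq P_0^*\preceq bI$.
- **A3.** Almost surely, $\Sigma_k\preceq bI$ for all $k$.

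These correspond to the Jacobian, quadratic remainder, weight and forward covariance bounds of [1, Theorems 4 and 5].

### A. I-EKF: Inherited stability

For $\delta>0$, define the event

$$
\Omega_k=\{|e_0|,|\bar e_0|\le\delta,\ \text{ and }\ |w_j|,|v_j|,|\epsilon_j|\le\delta\text{ for all }j<k\}.
$$

**Theorem 1 (Stability of I-EKF).** *Assume A1–A3. There is $\delta>0$, depending only on $b$, such that on $\Omega_k$ the filter (5) satisfies $P_k^*\preceq CI$, $|\bar e_k|\le1$, and*

$$
|\bar e_k|+\|\Sigma_k-\Sigma_k^*\|\le C\lambda^k\big(|\bar e_0|+\|\Sigma_0-\Sigma_0^*\|\big)+C\sum_{j<k}\lambda^{k-j}\big(|v_j|+|\epsilon_j|\big). \tag{7}
$$

*If $\theta=0$, the same conclusions hold for noise of any size on the event that $|e_j|,|\bar e_j|\le\delta$ for all $j\le k$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The last assertion is the setting of [1, Theorem 5], without its rank, invertibility and inverse covariance assumptions. The first assertion also replaces its proviso on the error by a condition on the inputs. If the initial errors and the noises are bounded by $\delta$, with any joint distribution, then $\bar e_k$ is bounded with probability one and

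$$
\mathbb E|\bar e_k|^2\le C\lambda^k\big(\mathbb E|\bar e_0|^2+\|\Sigma_0-\Sigma_0^*\|^2\big)+C\sup_j\mathbb E\big(|v_j|^2+|\epsilon_j|^2\big).
$$

The adversary may have fewer measurements than states, and $g$ may even be constant. The proof uses A1 only within unit distance of the true trajectory.

### B. I-EKF: Efficiency and consistency

We now add a Gaussian noise assumption.

- **A4.** For some $\sigma\in(0,1]$, the noises $w_k,v_k,\epsilon_k$ are centred Gaussian with covariances $\sigma^2Q_k,\sigma^2R_k,\sigma^2\bar R_k$. They are mutually independent, independent across time, and independent of $(x_0,\hat x_0,z_0)$.

Multiplying all weights and initial covariances by $\sigma^2$ changes no gain or estimate. Thus (4) and (5) are the correctly tuned filters, and the covariance reported by the I-EKF is $\sigma^2P_k^*$.

Let $\omega=(\hat x_0,z_0,x_0,x_1,\dots)$, and let $\mathcal Y_k$ be the $\sigma$-field generated by $\omega,a_0,\dots,a_{k-1}$. We compare $z_k$ with every $\mathcal Y_k$-measurable estimator $\psi$. A competitor may therefore use the adversary's initial estimate and the defender's entire trajectory.

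**Theorem 2 (Efficiency of I-EKF).** *Assume A1–A4 and $|e_0|,|\bar e_0|\le\delta$ almost surely. There is $\kappa>0$, independent of $\sigma$, such that for all $k\le\exp(\kappa/\sigma^2)$ we have $\mathbb P(\Omega_k^c)\le C\exp(-\kappa/\sigma^2)$, and the filter (5) satisfies*

$$
\mathbb E\big[|\hat x_k-z_k|^2\mathbf 1_{\Omega_k}\big]\le\inf_\psi\mathbb E\big[|\hat x_k-\psi|^2\mathbf 1_{\Omega_k}\big]+C(\sigma^4+\lambda^k), \tag{8}
$$

$$
\big\|\mathbb E\big[(\bar e_k\bar e_k^T-\sigma^2P_k^*)\mathbf 1_{\Omega_k}\big]\big\|\le C(\sigma^3+\lambda^k). \tag{9}
$$

*Proof.* See Appendix C. ∎

The terms $\lambda^k$ are negligible after $O(\log(1/\sigma))$ steps. From then on, the I-EKF's mean-squared error, the minimum possible error, and the reported error all agree at order $\sigma^2$.

### C. I-EKF-with-restart: Unlimited horizon

**Theorem 3 (Time-uniform efficiency).** *Assume A1–A4 and that the forward error satisfies*

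$$
\|e_k\|_{L^4}\le b\big(\sigma+\exp(-k/b)\big)\qquad\text{for all }k\ge0. \tag{10}
$$

*There are $s_0=s_0(b)$ and $\rho_0=\rho_0(b,s)>0$ with the following property. For $s\ge s_0$, $0<\rho\le\rho_0$, any $z_0$, and all $k\ge0$, the I-EKF-with-restart satisfies*

$$
\mathbb E\big|z_k-\mathbb E[\hat x_k\mid\mathcal Y_k]\big|^2\le C(\sigma^4+\lambda^k), \tag{11}
$$

$$
\big\|\mathbb E[\bar e_k\bar e_k^T-\sigma^2P_k^*]\big\|\le C(\sigma^3+\lambda^k). \tag{12}
$$

*In particular, $\mathbb E|\bar e_k|^2\le C(\sigma^2+\lambda^k)$, and (8) holds for all $k$ without the indicators.*

*Proof.* See Appendix C. ∎

**Remark 2.** Condition (10) concerns the adversary alone. For $e_0\in L^4$, and after enlarging $b$, it holds for all linear $f,h$ satisfying A3. For a non-linear example, take $\theta=1$, $h(x)=x$, $Q_k=I$ and $R_k=rI$, where $r\sup\|\nabla f\|<1+r$. Then $\Sigma_{k+1}\preceq rI$ and $\|I-K_k\|\le r/(1+r)$, so the forward error contracts globally.

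Numerical experiments in [2] suggest that the I-EKF tolerates a wrong guess about the forward filter. We prove a statement of this kind.

**Corollary 1 (Mismatched forward filter).** *Suppose that the adversary adds a vector $\eta_k$ to $\hat x_{k+1}$ and a symmetric matrix $E_k$ to $\Sigma_{k+1}$ in (4). Let both be functions of $(\hat x_0,y_0,\dots,y_k)$, with*

$$
|\eta_k|\le b\sigma\big(\sigma+|y_k-h(f^\theta(\hat x_k))|\big),\qquad\|E_k\|\le b\sigma .
$$

*Then Theorems 2 and 3 remain true for sufficiently small $\sigma$ and $\delta$, with A3 and (10) referring to this adversary and with the defender's filter unchanged. For $\theta=1$, this covers sigma-point filters whose fixed quadrature rule reproduces the mean and covariance, such as the unscented and cubature filters.*

*Proof.* See Appendix D. ∎

## V. Sharpness Examples

### A. Lifetime of I-EKF

**Theorem 4 (Divergence of I-EKF).** *For either $\theta$, there is a scalar model satisfying A1–A3 with $f(x)=x/2$, $h(x)=x$, a smooth $g$ with $1\le g'\le b$, and $P_k^*$ bounded above and away from zero, with the following property. Under A4 and $x_0=\hat x_0=z_0=0$, for every $\sigma\in(0,1]$, the filter (5) satisfies $|\bar e_k|\to\infty$ in probability. Moreover, for all $k,T\ge1$,*

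$$
\mathbb E|\bar e_k|^2\ge4^k\exp(-C/\sigma^2),\qquad
\frac1T\sum_{k<T}\mathbb P\big(|\bar e_k|\le\tfrac12\big)\le\frac{\exp(C/\sigma^2)}{T}+C\sigma^2. \tag{13}
$$

*Proof.* See Appendix E. ∎

**Remark 3.** The first inequality shows that Theorem 2 needs an exceptional event. The second shows that its horizon is optimal up to the value of $\kappa$. The model satisfies (10), so Theorem 3 fails without restarts.

**Remark 4.** For $\theta=0$, the model meets all the rank, covariance and remainder conditions of [1, Theorem 5]. The proviso on the error in that theorem therefore cannot simply be deleted. For $\theta=1$, the reported variance is bounded and the true mean-squared error is not. Hence the exact inequality $\mathbb E[\bar e_k\bar e_k^T]\preceq\sigma^2P_k^*$, obtained in [1, Theorem 6] through statistical linearization, does not hold in general for (5). Estimates (9) and (12) replace it.

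### B. Order of the excess error

Take $\theta=1$, $f=0$, $h(x)=x$, $g(u)=u+1-\cos u$, and unit weights. Then $p_k=w_k/2$, $\hat x_{k+1}=p_k+v_k/2$, and $L_k^*=g'(p_k)/(g'(p_k)^2+4)$. As $\sigma\to0$,

$$
\mathbb E[z_{k+1}-\hat x_{k+1}]=\mathbb E[L_k^*\cos p_k]\,\big(1-\exp(-\sigma^2/8)\big)=(1+o(1))\,\sigma^2/40 .
$$

Each step is independent of the previous estimate. For fixed $\rho$, restarts change this expectation by an amount exponentially small in $\sigma^{-2}$. By Jensen's inequality, the left side of (11) is at least $(1+o(1))\sigma^4/1600$ for every $k\ge1$.

## VI. Summary

For smooth models and small noise, the I-EKF inherits its stability from the forward filter, even though it must reconstruct the forward gain. It also attains the minimum mean-squared error to leading order. Under Gaussian noise, its worst-case lifetime is $\exp(\Theta(\sigma^{-2}))$, and restarting at the known state removes this limit. We have not optimized the constants. Our results do not cover the unknown-input filters of [1].

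## Appendix A: Preliminaries

### A.1 Two Riccati recursions in cascade

Put $q=1/(2b(1+b^2))$. In this subsection, $F_k,H_k,G_k$ are arbitrary matrices of norm at most $b$. A *cascade* is a sequence

$$
\begin{aligned}
(K_k,A_k,S_{k+1})&=\mathrm{Kal}(F_k,H_k,Q_k,R_k;S_k),\\
(L_k,M_k,P_{k+1})&=\mathrm{Kal}(A_k,G_k,K_kR_kK_k^T,\bar R_k;P_k),
\end{aligned}
$$

with $S_0\succeq qI$ and $0\preceq P_0\preceq b^2S_0$. It is *$s$-bounded* if $S_k\preceq sI$ throughout the interval considered.

The next lemma is a quantitative instance of the linear theory of Anderson and Moore [9]. Comparison with a suboptimal gain and the use of inverse covariances as Lyapunov functions are classical [7]–[9].

**Lemma 1.** *The following hold for $s$-bounded cascades, with constants depending only on $b$ and $s$.*

*(a) We have $A_kS_kA_k^T\preceq S_{k+1}-qI$ and $P_k\preceq b^2S_k$. All matrices of the cascade have norm at most $C$.*

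*(b) There are norms $|\cdot|_k$, uniformly equivalent to $|\cdot|$, such that $|M_ku|_{k+1}\le\lambda|u|_k$. The same is true for $A_k$, with another family of norms. Thus a product of $n$ consecutive $M_k$, or of $n$ consecutive $A_k$, has norm at most $C\lambda^n$.*

*(c) Let primes denote a second such cascade, and put $\Delta_k=\|F_k-F_k'\|+\|H_k-H_k'\|$. Then*

$$
\|S_k-S_k'\|\le C\lambda^k\|S_0-S_0'\|+C\sum_{j<k}\lambda^{k-j}\Delta_j,
$$

$$
\|K_k-K_k'\|+\|A_k-A_k'\|\le C\big(\Delta_k+\|S_k-S_k'\|\big).
$$

*The same bounds hold for $(P,L,M)$ in place of $(S,K,A)$, with $\Delta_k=\|A_k-A_k'\|+\|K_k-K_k'\|+\|G_k-G_k'\|$.*

*Proof.* (a) For any vector $u$, we have $|u|\le|(I-\theta K_kH_k)^Tu|+b|K_k^Tu|$. By Cauchy–Schwarz and A2, the last two terms of (2) sum to at least $2qI$. Therefore

$$
A_kS_kA_k^T\preceq S_{k+1}-2qI. \tag{14}
$$

Using the zero gain in the second recursion gives, by induction,

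$$
P_{k+1}\preceq A_kP_kA_k^T+K_kR_kK_k^T\preceq b^2S_{k+1}.
$$

The gains are then bounded by (3).

(b) If $TWT^T\preceq\lambda^2W'$ with $W,W'\succ0$, then $\|W'^{-1/2}TW^{1/2}\|\le\lambda$. By (a), the norms $|S_k^{-1/2}u|$ therefore work for $A_k$.

For $M_k=A_k-L_kG_kA_k^\theta$, put $t=q/(2s)$. For a sufficiently large constant $\beta$,

$$
\begin{aligned}
M_kS_kM_k^T&\preceq(1+t)A_kS_kA_k^T+(1+t^{-1})\,s\,\|G_kA_k^\theta\|^2L_kL_k^T\\
&\preceq S_{k+1}-\tfrac q2I+\beta L_k\bar R_kL_k^T .
\end{aligned}
$$

Also, $M_kP_kM_k^T+L_k\bar R_kL_k^T\preceq P_{k+1}$ by (2). Hence $W_k=S_k+\beta P_k$ satisfies

$$
M_kW_kM_k^T\preceq W_{k+1}-\tfrac q2I,\qquad qI\preceq W_k\preceq CI .
$$

Take $|u|_k=|W_k^{-1/2}u|$.

(c) Use the suboptimal gain $K_k'$ in the unprimed recursion. Since (2) is Lipschitz in its data on bounded sets,

$$
S_{k+1}-S_{k+1}'\preceq A_k'(S_k-S_k')A_k'^T+C\Delta_kI .
$$

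Iterate this inequality, apply (b), and then exchange the two cascades. This bounds $S_k-S_k'$ from both sides. The gain bound follows because (3) is Lipschitz on bounded sets when $R\succeq b^{-1}I$. The argument for the second recursion is identical. ∎

### A.2 Transfer of the forward covariance bound

Let $\zeta_j$ be arbitrary points and let $0\preceq S_0\preceq bI$. Let $S_j^+$ be the covariance returned by

$$
\mathrm{Kal}\big(\nabla f(\zeta_j),\nabla h(f^\theta(\zeta_j)),Q_j,R_j;S_j\big).
$$

Suppose that each $S_{j+1}$ equals either $S_j^+$ or $Q_j$.

**Lemma 2.** *There are $\delta_1>0$ and $s_0\ge b$, depending only on $b$, and an integer $N=N(b,s)$, such that $S_k^+\preceq s_0I$ in each of the following cases:*

*(i) $|\zeta_j-\hat x_j|\le\delta_1$ for $0\le j\le k$;*

*(ii) $k\ge N$, $S_{k-N}\preceq sI$, and $|\zeta_j-\hat x_j|\le\delta_1$ for $k-N\le j\le k$.*

*Proof.* Let $t_j$ be the least $t\ge0$ with $S_j\preceq t\Sigma_j$. Suppose that $|\zeta_j-\hat x_j|\le\delta_1$, and use the adversary's gain $K_j$ as a suboptimal gain at $\zeta_j$. The resulting closed-loop matrix $\tilde A_j$ satisfies $\|\tilde A_j-A_j\|\le C\delta_1$. For small $\delta_1$, Lemma 1(a) and A3 give

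$$
\tilde A_j\Sigma_j\tilde A_j^T\preceq\Sigma_{j+1}-\tfrac q2I\preceq(1-\alpha)\Sigma_{j+1},\qquad\alpha=\frac q{2b}.
$$

The other terms of (2) are bounded, and $\Sigma_{j+1}\succeq qI$. Thus, for some $C_1=C_1(b)$, both $S_j^+$ and $Q_j$ are at most $((1-\alpha)t_j+C_1)\Sigma_{j+1}$.

Set $s_0=b(b^2+C_1/\alpha)$. In case (i), iterate from $t_0\le b^2$. In case (ii), iterate from $t_{k-N}\le s/q$, choosing $N$ so that $(1-\alpha)^Ns/q\le b^2$. ∎

### A.3 Error expansions and restarts

A restart (6) produces the same covariances as a step with $F_k^*=H_k^*=0$. At a restart we accordingly redefine $F_k^*,H_k^*,K_k^*,A_k^*,L_k^*,M_k^*$ to be zero. For $s\ge s_0$, the I-EKF-with-restart is then an $s$-bounded cascade on every path.

Let $\iota_k^*$ be the indicator of a restart at step $k$. Put

$$
d_k=z_k-x_k,\qquad c_k=a_k-g(x_{k+\theta}),\qquad\text{so that}\quad|c_k|\le b|e_{k+\theta}|+|\epsilon_k|.
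$$

Let $d_k^+$ be the value of $d_{k+1}$ before the restart test. For any cascade, write $B_k=I-\theta K_kH_k$ and $\bar B_k=(I-\theta L_kG_k)B_k$.

By A1, a first-order Taylor remainder at displacement $t$ is $O(\varphi(t))$, where $\varphi(t)=\min(t,t^2)$. For any point $\zeta$, let $d=\zeta-x_k$, $F=\nabla f(\zeta)$ and $H=\nabla h(f^\theta(\zeta))$. Then

$$
\begin{aligned}
f(\zeta)-x_{k+1}&=Fd-w_k+O(\varphi(|d|)),\\
h(x_{k+\theta})-h(f^\theta(\zeta))&=-H(F^\theta d-\theta w_k)+O(\varphi(|d|+|w_k|)).
\end{aligned}
$$

Substitute these in (4) and (5), and expand $g$ at $u_k$. This gives

$$
e_{k+1}=A_ke_k-B_kw_k+K_kv_k+O(\varphi(|e_k|+|w_k|)), \tag{15}
$$

$$
d_{k+1}=M_k^*d_k-\bar B_k^*w_k+L_k^*c_k+\iota_k^*w_k+O(\varphi(|d_k|+|w_k|)). \tag{16}
$$

The term $\iota_k^*w_k$ makes (16) valid at restarts. We will also use $\varphi(|d|+|w|)\le4|d|^2+2|w|$.

**Lemma 3.** *For $s\ge s_0$, there is $\rho_0\in(0,\delta_1/2]$ such that, for $0<\rho\le\rho_0$,*

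$$
|d_k|\le C\lambda^k|d_0|+C\sum_{j<k}\lambda^{k-j}(|w_j|+|c_j|),\qquad |d_k^+|\le C(|d_k|+|w_k|+|c_k|), \tag{17}
$$

$$
\iota_k^*\le C\lambda^k+C|d_k^+|+C\sum_{j=\max(0,k-N)}^k|e_j|. \tag{18}
$$

*Proof.* We always have $|d_k|\le\rho$. Hence (16) and Lemma 1(b) give

$$
|d_{k+1}|_{k+1}\le(\lambda+C\rho)|d_k|_k+C(|w_k|+|c_k|),
$$

with $C,\lambda$ independent of $\rho$. Choose $\rho_0$ so that $\lambda+C\rho_0<1$, and iterate. The gains computed before the restart test are bounded, so the same expansion gives the bound on $d_k^+$.

Suppose now that $k\ge N$ and $|e_j|\le\delta_1/2$ for $k-N\le j\le k$. Then $|z_j-\hat x_j|\le\delta_1$ on that interval, and Lemma 2(ii) excludes a restart caused by the covariance. A restart therefore requires $k<N$, or $|d_k^+|>\rho$, or $|e_j|>\delta_1/2$ for one of these $j$. This proves (18). ∎

## Appendix B: Proof of Theorem 1

Constants in this proof do not depend on $\delta$. Work on $\Omega_k$.

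*Step 1: the filter stays near the true state.* Put $X_j=|\Sigma_j^{-1/2}e_j|$. By (15) and Lemma 1(b),

$$
X_{j+1}\le(\lambda+CX_j)X_j+C(|w_j|+|v_j|).
$$

For small $\delta$, induction gives $X_j\le C\delta$ and keeps the factor $\lambda+CX_j$ below $(1+\lambda)/2$. Therefore

$$
|e_j|\le C\lambda^j|e_0|+C\sum_{i<j}\lambda^{j-i}(|w_i|+|v_i|)\le C\delta,\qquad j\le k. \tag{19}
$$

Run the I-EKF-with-restart with $s=s_0$ and $\rho=\rho_0$. By (17), $|d_j|\le C\delta$ for $j\le k$ and $|d_j^+|\le C\delta$ for $j<k$. For small $\delta$, the distance test never triggers a restart. By Lemma 2(i), neither does the covariance test. Thus the restarted filter equals (5) through time $k$. In particular, (5) is an $s_0$-bounded cascade, $P_k^*\preceq b^2s_0I$, and $|\bar e_j|\le C\delta\le1$.

*Step 2: the gain mismatch.* Let $\nu_j=h(x_{j+\theta})-h(f^\theta(\hat x_j))$, so that $|\nu_j|\le C\delta$ for $j<k$. Subtracting the two recursions gives

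$$
\hat x_{j+1}-p_j=A_j^*\bar e_j+(K_j-K_j^*)\nu_j+K_jv_j+O(|\bar e_j|^2).
$$

Expanding $g$ at $u_j$ then gives

$$
\bar e_{j+1}=M_j^*\bar e_j+O\big(\delta|\bar e_j|+\delta\|K_j-K_j^*\|+|v_j|+|\epsilon_j|\big). \tag{20}
$$

Let $U_j=|\bar e_j|_j$, in the norms of Lemma 1(b) for $M_j^*$. Define $V_0=\|\Sigma_0-\Sigma_0^*\|$ and $V_{j+1}=\lambda V_j+U_j$. By Lemma 1(c), $\|\Sigma_j-\Sigma_j^*\|\le CV_j$ and $\|K_j-K_j^*\|\le C(U_j+V_j)$. Hence

$$
U_{j+1}\le(\lambda+C\delta)U_j+C\delta V_j+C(|v_j|+|\epsilon_j|).
$$

Put $\tau=(1-\lambda)/4$ and take $\delta$ so small that $C\delta\le\tau^2$. Then

$$
U_{j+1}+\tau V_{j+1}\le\tfrac{1+\lambda}2(U_j+\tau V_j)+C(|v_j|+|\epsilon_j|).
$$

Iteration proves (7).

Finally, let $\theta=0$ and $|e_j|,|\bar e_j|\le\delta$ for $j\le k$. Lemma 2(i) applies directly to (5), and $|\nu_j|\le b\delta$. The error recursion is now affine in $(v_j,\epsilon_j)$, so (20) holds for noise of any size. Step 2 applies unchanged. ∎

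## Appendix C: Proofs of Theorems 2 and 3

### C.1 Conditional means under a causal perturbation

Closeness of two observation processes does not by itself imply closeness of their conditional means. The next lemma supplies this step, with no loss in the length of the record and no regularity assumption on the perturbation. Relative entropy was used to assess a single Kalman update in [15]. Applying the chain rule one coordinate at a time follows the transportation arguments of Marton and Talagrand [16].

**Lemma 4.** *Fix a deterministic $s$-bounded cascade with $P_0=0$ and deterministic vectors $\beta_j$. Let $v_j,\epsilon_j$ be as in A4. Starting from $\xi_0=m_0=0$, set*

$$
\begin{aligned}
\xi_{j+1}&=A_j\xi_j+\beta_j+K_jv_j,\qquad c_j=G_j\xi_{j+\theta}+r_j+\epsilon_j,\\
m_{j+1}&=M_jm_j+(I-\theta L_jG_j)\beta_j+L_jc_j,
\end{aligned}
$$

*where $r_j$ is any square-integrable function of $(v_0,\dots,v_j,\epsilon_0,\dots,\epsilon_{j-1})$. Then*

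$$
\big\|\mathbb E[\xi_k\mid c_0,\dots,c_{k-1}]-m_k\big\|_{L^2}\le C\sum_{j<k}\lambda^{k-j}\|r_j\|_{L^2}.
$$

*Proof.* Let $\mathbb P$ be the law of $(v_j,c_j)_{j<k}$, and let $\mathbb P_0$ be its law when all $r_j$ vanish. The latter is a non-degenerate Gaussian law. We use the affine versions of its conditional means, so identities between them hold everywhere.

Let $\mathcal G_j$ be generated by $c_0,\dots,c_{k-1}$ and $v_0,\dots,v_{j-1}$, and put $\mu_j=\mathbb E_0[\xi_k\mid\mathcal G_j]$. Then $\mu_k=\xi_k$. Also $\mu_0=m_k$, because $m$ is the Kalman filter under $\mathbb P_0$.

Similarly, $\mu_{j+1}$ is the output of the Kalman filter started at time $j+1$ from $\xi_{j+1}$ with zero covariance and fed with $c_{j+1},\dots,c_{k-1}$. Its coefficient $\Gamma_j$ of $v_j$ is a product of $k-j-1$ closed-loop matrices and $K_j$. Resetting $P_{j+1}$ to zero gives another $s$-bounded cascade, so $\|\Gamma_j\|\le C\lambda^{k-j}$ by Lemma 1(b). Since $\mu_j=\mathbb E_0[\mu_{j+1}\mid\mathcal G_j]$,

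$$
\xi_k-m_k=\sum_{j<k}\Gamma_j\big(v_j-\mathbb E_0[v_j\mid\mathcal G_j]\big).
$$

Set $D_j=\mathbb E[v_j\mid\mathcal G_j]-\mathbb E_0[v_j\mid\mathcal G_j]$. The tower property under $\mathbb P$ gives

$$
\|\mathbb E[\xi_k\mid\mathcal G_0]-m_k\|_{L^2}\le C\sum_{j<k}\lambda^{k-j}\|D_j\|_{L^2}. \tag{21}
$$

To bound $D_j$, condition on $(v_i,c_i)_{i<j}$. Let $\mathcal H_j$ be the $\mathbb P$-average of the relative entropy between the conditional laws of the remaining coordinates under $\mathbb P$ and $\mathbb P_0$.

First reveal these coordinates in the order $v_j,c_j,v_{j+1},c_{j+1},\dots$. The conditional law of each $v_i$ is the same under both measures. The earlier $\epsilon$'s can be recovered recursively, so $r_i$ is determined by the coordinates preceding $c_i$. The two conditional laws of $c_i$ are thus Gaussian with covariance $\sigma^2\bar R_i$ and means differing by $r_i$. By the chain rule,

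$$
\mathcal H_j=\frac1{2\sigma^2}\sum_{i=j}^{k-1}\mathbb E[r_i^T\bar R_i^{-1}r_i]\le\frac b{2\sigma^2}\sum_{i=j}^{k-1}\mathbb E|r_i|^2 .
$$

Next reveal $c_j,\dots,c_{k-1}$ first and $v_j$ after them. Dropping the other non-negative terms of the chain rule gives

$$
\mathcal H_j\ge\mathbb E\,\mathrm{KL}\big(\mathbb P(v_j\in\cdot\mid\mathcal G_j)\,\big\|\,\mathbb P_0(v_j\in\cdot\mid\mathcal G_j)\big).
$$

The second law here is Gaussian with covariance at most $b\sigma^2I$. Apply the variational inequality $\mathrm{KL}(\pi\|\pi_0)\ge\int\phi\,d\pi-\log\int\exp(\phi)\,d\pi_0$ with $\phi(v)=D_j^Tv/(b\sigma^2)$. It yields $\mathcal H_j\ge\mathbb E|D_j|^2/(2b\sigma^2)$.

Consequently $\|D_j\|_{L^2}\le b\sum_{i=j}^{k-1}\|r_i\|_{L^2}$. Substitute this in (21) and use $\sum_{j\le i}\lambda^{k-j}\le\lambda^{k-i}/(1-\lambda)$. ∎

### C.2 Proof of the theorems

We analyze the restarted filter in both cases. For Theorem 3, put $\chi_k=1$. For Theorem 2, put $\chi_k=\mathbf 1_{\Omega_k}$, $s=s_0$ and $\rho=\rho_0$; by Appendix B, the restarted filter equals (5) on $\Omega_k$.

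In the latter case, a Gaussian union bound gives $\mathbb P(\Omega_k^c)\le Ck\exp(-2\kappa/\sigma^2)$ for some $\kappa>0$. This proves the probability bound of Theorem 2. In both cases, for the stated range of $k$,

$$
\mathbb E(1-\chi_k)\le C\sigma^4. \tag{22}
$$

For a random sequence $Y_k$, write

$$
\begin{aligned}
Y_k=\mathcal O_1&\quad\text{if}\quad\|\chi_kY_k\|_{L^4}\le C(\sigma+\lambda^k),\\
Y_k=\mathcal O_2&\quad\text{if}\quad\|\chi_kY_k\|_{L^2}\le C(\sigma^2+\lambda^k).
\end{aligned}
$$

By Hölder's inequality, a product of two $\mathcal O_1$ sequences is $\mathcal O_2$. Since $\chi_k$ is non-increasing, each class is preserved by $Y_k\mapsto\sum_{j\le k}\lambda^{k-j}|Y_j|$.

*Step 1: first-order bounds.* The noises are $\mathcal O_1$. So is $e_k$, by (10) or (19), and so is $e_{k+1}$, by (15). Therefore $c_k=\mathcal O_1$. Lemma 3 shows that $d_k$, $d_k^+$ and $\iota_k^*$ are $\mathcal O_1$.

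*Step 2: a reference cascade.* Define a cascade, marked by $\circ$, with $S_0^\circ=\Sigma_0$, $P_0^\circ=0$, and

$$
F_k^\circ=\nabla f(x_k),\qquad H_k^\circ=\nabla h(f^\theta(x_k)),\qquad G_k^\circ=\nabla g(x_{k+\theta}).
$$

Whenever this would give $\|S_{k+1}^\circ\|>s$, use $F_k^\circ=H_k^\circ=0$ instead, and let $\iota_k^\circ$ indicate this event. The reference cascade is $s$-bounded and is a function of $\omega$.

By Lemma 2(ii) with $\zeta_j=x_j$, the indicator $\iota_k^\circ$ satisfies (18) without the term $d_k^+$. Thus $\iota_k^\circ=\mathcal O_1$. By A1, the forward and starred Jacobians differ from their reference counterparts by at most

$$
C\big(|e_k|+|d_k|+|w_k|+\iota_k^*+\iota_k^\circ\big)=\mathcal O_1 .
$$

By Lemma 1(c), each of $K_k,A_k,B_k,L_k^*,M_k^*,\bar B_k^*,P_k^*$ differs from its reference counterpart by $\mathcal O_1$.

*Step 3: second-order bounds.* Starting from $\xi_0=m_0=0$, let

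$$
\xi_{k+1}=A_k^\circ\xi_k-B_k^\circ w_k+K_k^\circ v_k,\qquad
m_{k+1}=M_k^\circ m_k-\bar B_k^\circ w_k+L_k^\circ c_k .
$$

Subtract these from (15) and (16). By Steps 1 and 2,

$$
e_{k+1}-\xi_{k+1}=A_k^\circ(e_k-\xi_k)+\mathcal O_2,\qquad
d_{k+1}-m_{k+1}=M_k^\circ(d_k-m_k)+\mathcal O_2 .
$$

Lemma 1(b) now shows that $e_k-\xi_k$, $e_{k+1}-\xi_{k+1}$ and $d_k-m_k$ are $\mathcal O_2$. Since $\bar e_k=e_k-d_k$, and by Taylor expansion of $g$,

$$
\bar e_k=\xi_k-m_k+\mathcal O_2,\qquad r_k:=g(\hat x_{k+\theta})-g(x_{k+\theta})-G_k^\circ\xi_{k+\theta}=\mathcal O_2. \tag{23}
$$

Note that $c_k=G_k^\circ\xi_{k+\theta}+r_k+\epsilon_k$.

*Step 4: comparison with a Gaussian model.* Put $\tilde c_j=G_j^\circ\xi_{j+\theta}+\chi_jr_j+\epsilon_j$. Define $\tilde m_k$ and $\tilde{\mathcal Y}_k$ like $m_k$ and $\mathcal Y_k$, but from the observations $\tilde c_j$. On $\{\chi_k=1\}$ we have $\tilde c_j=c_j$ for $j<k$, and so $\tilde m_k=m_k$. Below, $\Delta$ stands for $C(\sigma^2+\lambda^k)$.

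Given $\omega$, the perturbation $\chi_jr_j$ is a function of $(v_0,\dots,v_j,\epsilon_0,\dots,\epsilon_{j-1})$. Apply Lemma 4 conditionally on $\omega$, with $\beta_j=-B_j^\circ w_j$, and integrate using Minkowski's inequality. This gives

$$
\big\|\mathbb E[\xi_k-\tilde m_k\mid\tilde{\mathcal Y}_k]\big\|_{L^2}\le\Delta .
$$

Let $\gamma_k$ be the value of $\xi_k-\tilde m_k$ when the terms $\chi_jr_j$ are deleted. Given $\omega$, it is an exact Kalman filter error, with law $\mathcal N(0,\sigma^2P_k^\circ)$. Lemma 1(b) and (23) give $\|\xi_k-\tilde m_k-\gamma_k\|_{L^2}\le\Delta$. Hölder's inequality and (22) give $\|(1-\chi_k)\gamma_k\|_{L^2}\le C\sigma^2$. Combining these bounds with (23),

$$
\|\chi_k\bar e_k-\gamma_k\|_{L^2}\le\Delta,\qquad\big\|\mathbb E[\chi_k\bar e_k\mid\tilde{\mathcal Y}_k]\big\|_{L^2}\le\Delta. \tag{24}
$$

*Step 5: conclusions.* The first bound in (24) implies

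$$
\big\|\mathbb E[\chi_k\bar e_k\bar e_k^T]-\sigma^2\mathbb EP_k^\circ\big\|\le C(\sigma\Delta+\Delta^2)\le C(\sigma^3+\lambda^k).
$$

Together with $P_k^*-P_k^\circ=\mathcal O_1$ and (22), this proves (9) and (12).

When $\chi_k\equiv1$, we have $\tilde{\mathcal Y}_k=\mathcal Y_k$, and the second bound in (24) gives (11). The remaining assertions of Theorem 3 follow from $P_k^*\preceq b^2sI$ and the orthogonality of conditional expectation.

It remains to prove (8). Write $\psi-z_k=\phi(\omega,c_0,\dots,c_{k-1})$. Since $|\bar e_k|\le1$ on $\Omega_k$, projecting $\phi$ onto the unit ball does not increase the loss there. So assume $|\phi|\le1$, and put $\tilde\phi=\phi(\omega,\tilde c_0,\dots,\tilde c_{k-1})$. By (24) and (22),

$$
\begin{aligned}
\mathbb E\big[\chi_k|\hat x_k-\psi|^2\big]&=\mathbb E|\chi_k\bar e_k-\tilde\phi|^2-\mathbb E\big[(1-\chi_k)|\tilde\phi|^2\big]\\
&\ge\mathbb E\big[\chi_k|\bar e_k|^2\big]-\Delta^2-C\sigma^4 .
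\end{aligned}
$$

This is (8). ∎

## Appendix D: Proof of Corollary 1

The proofs of Theorems 2 and 3 use the adversary's recursion only in the following four ways.

1. *Covariance inequality.* If $b\sigma\le q$, the margin in (14) gives $A_k\Sigma_kA_k^T\preceq\Sigma_{k+1}-qI$. Hence the contraction of $A_k$ and Lemma 2 are unchanged.
2. *Covariance comparison.* In Lemma 1(c), $\Delta_k$ acquires the term $\|E_k\|$, which is $\mathcal O_1$.
3. *Error expansion.* Equation (15) acquires the term $\eta_k$, with $|\eta_k|\le C\sigma(\sigma+|e_k|+|w_k|+|v_k|)$. For small $\sigma$, this adds $C\sigma^2\le\delta$ to (19), so Step 1 of Appendix B still applies. In Appendix C, $\eta_k=\mathcal O_2$.
4. *Causality.* The estimate $\hat x_{k+1}$ is still a function of $(\omega,v_0,\dots,v_k)$.

This proves the first assertion.

For a sigma-point filter with covariance $\sigma^2\Sigma_k$, A3 places the sigma points within $O(\sigma)$ of their centre. Its predicted state and measurement are therefore $f(\hat x_k)+O(\sigma^2)$ and $h(f(\hat x_k))+O(\sigma^2)$. After division by $\sigma^2$, its predicted, innovation and cross covariances differ from those of the EKF step by $O(\sigma)$. The same then holds for its gain and updated covariance. This gives the bounds on $\eta_k$ and $E_k$, after enlarging $b$. ∎

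## Appendix E: Proof of Theorem 4

*Step 1: the model.* Take

$$
Q_k=\tfrac78,\qquad R_k=1,\qquad\bar R_k=\tfrac1{144},\qquad\Sigma_0=\Sigma_0^*=\tfrac1{1+\theta},\qquad P_0^*=\tfrac1{16}.
$$

Then $\Sigma_k=\Sigma_k^*=1/(1+\theta)$, $K_k=K_k^*=K:=(1+\theta)/4$, and $A_k=A_k^*=1/4$ for all $k$.

For $j\ge0$, put $t_j=(-2)^j$ and $I_j=t_j\cdot[3/4,5/4]$. Let $g(u)-u$ equal $0$ on $[-1/2,1/2]$ and $8t_j$ on $I_j$. These values increase from left to right. Fill each gap with an affine copy of one smooth increasing step that is flat at its ends. The gap lengths are bounded below, and each jump is at most a constant times the length of its gap. Hence $1\le g'\le C$ and $|g''|\le C$, and A1–A3 hold for a fixed $b$.

Put $\Pi_k=P_k^*$ if $\theta=0$, and $\Pi_k=P_k^*/16+1/4$ if $\theta=1$. In the first case the recursion keeps $P_k^*$ in $[1/16,1/15]$. In the second, $P_{k+1}^*=(\Pi_k^{-1}+144g'(u_k)^2)^{-1}$. In both cases $\Pi_k\ge1/16$, and $P_k^*$ is bounded above and away from zero. From (5),

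$$
u_{k+1}=\tfrac14\big[u_k+\ell_k(a_k-g(u_k))\big]+Kx_{k+2\theta}, \tag{25}
$$

where

$$
\ell_k=\frac{\Pi_kg'(u_k)}{\Pi_kg'(u_k)^2+1/144}\in\Big[\frac{0.9}{g'(u_k)},\frac1{g'(u_k)}\Big].
$$

*Step 2: a trap.* Put $n_k=|g(\hat x_{k+\theta})|+|x_{k+2\theta}|$. If $u_k=\tau t_j\in I_j$, then $g'(u_k)=1$ and $\ell_k\in[0.9,1]$. Equation (25) gives

$$
\Big|\frac{u_{k+1}}{t_{j+1}}-\Big(\ell_k-\frac{(1-\ell_k)\tau}8\Big)\Big|\le\frac{n_k+|\epsilon_k|}{2^{j+1}}.
$$

The inner bracket lies in $[0.88,1]$. Therefore

$$
u_k\in I_j\ \text{ and }\ n_k+|\epsilon_k|\le2^{j+1}/10\quad\Longrightarrow\quad u_{k+1}\in I_{j+1}. \tag{26}
$$

*Step 3: entering the trap.* Fix $\Lambda\ge1$ and let $\mathcal V_k=\{|x_k|,|\hat x_k|,|z_k|\le\Lambda\}$. Let $\mathcal F_k$ be generated by the noises with index less than $k$. The pair $(x,\hat x)$ follows a stable linear recursion. On $\mathcal V_k$, the $\mathcal F_k$-conditional means of $|u_k|$ and of $n_{k+i}+|\epsilon_{k+i}|$, $i\ge0$, are thus at most $C\Lambda$.

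By Markov's inequality, we can choose $j$ with $4\Lambda\le2^j\le C\Lambda$ so that the event

$$
\mathcal E=\{|u_k|+n_k\le2^j/10\}\cap\bigcap_{i\ge1}\{n_{k+i}+|\epsilon_{k+i}|\le2^{j+i}/10\}
$$

has conditional probability at least $1/2$ on $\mathcal V_k$.

The event $\mathcal E$ does not involve $\epsilon_k$. Condition on all the other noises. On $\mathcal E$, equation (25) makes $u_{k+1}$ Gaussian, with mean $O(2^j)$ and standard deviation between $\sigma/C$ and $1$. It therefore falls in $I_j$ with probability at least $\exp(-C\Lambda^2/\sigma^2)$.

On $\mathcal E\cap\{u_{k+1}\in I_j\}$, implication (26) gives $u_{k+1+i}\in I_{j+i}$ for all $i\ge0$. We have $z_l=u_l$ if $\theta=0$, and $z_l=4u_l-2x_{l+1}$ if $\theta=1$. Also $|\hat x_l|\le|g(\hat x_l)|$. In both cases,

$$
|z_{k+1+i}|\ge\tfrac34\,2^{j+i}>\Lambda,\qquad|\hat x_{k+1+i}|\le\tfrac15\,2^{j+i},\qquad|\bar e_{k+1+i}|\ge2^{i+1}. \tag{27}
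$$

*Step 4: conclusions.* Taking $k=0$ and $\Lambda=1$ proves the first inequality in (13).

By (27), given $\mathcal V_k$, the index $k$ is the last one at which $\mathcal V_k$ occurs with probability at least $\exp(-C\Lambda^2/\sigma^2)$. These last-visit events are disjoint, so

$$
\sum_{k\ge0}\mathbb P(\mathcal V_k)\le\exp(C\Lambda^2/\sigma^2).
$$

Since $\mathbb E(x_k^2+\hat x_k^2)\le C\sigma^2$, Chebyshev's inequality gives

$$
\mathbb P(|\bar e_k|\le\Lambda/2)\le\mathbb P(\mathcal V_k)+C\sigma^2/\Lambda^2 .
$$

Averaging over $k<T$ with $\Lambda=1$ proves the second inequality in (13). Letting $k\to\infty$ and then $\Lambda\to\infty$ proves divergence in probability. ∎
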